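# MASS CENTERS OF CELLS OF ONE FIXED SIZE: THE EXACT TAIL CONDITION FOR UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

Introduction

1. The square root lemma
2. The determination of the distribution
3. The sharpness of the condition
4. The passage to positive densities
5. References

## INTRODUCTION

Distributions can often be recovered from conditional expectations. Vincze [10] studied this question in 1954, and Csáki and Vincze [3] applied a lemma of his to the estimation of Fisher's information.

Winzer [11] extended the lemma to $\mathbb R^p$. When a parallelepiped shrinks to a point, the normalized vector from its middle point to its mass center tends to $\nabla f/f$. So the mass centers of arbitrarily small cells determine a positive, continuously differentiable density. The mean shift of Fukunaga and Hostetler [6] rests on the same principle.

Ruiz and Navarro [9] recovered a continuous distribution on the line from the mass centers of all intervals. For half-lines, see Glänzel [7].

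Lee and Chun [8], answering a question of Deng et al. [4], proved that local means at a single bandwidth determine every distribution if the weight is a Gaussian or Matérn kernel. Dytso and Poor [5] studied the analogous question for Poisson noise. These results do not cover the uniform weight on a cell, for which I have found no tail criterion in the literature.

This paper determines which tail bounds allow one to dispense with the shrinking in Winzer's lemma. Fix $C=(0,h_1]\times\dots\times(0,h_p]$. Let $\mathcal P_C$ be the set of distributions that give positive mass to the interior of every translate of $C$. For $\mu\in\mathcal P_C$ put
$$S_\mu(x)=E_\mu(X\mid X\in x+C),\qquad x\in\mathbb R^p .$$
This is also the Bayes estimator $E(X\mid X-U=x)$ for an independent noise $U$ uniform on $C$.

Let $1\ge\omega_0\ge\omega_1\ge\dots>0$, and consider the tail bound
$$\mu(|X_j|>kh_j)\le\omega_k\quad\text{for } j=1,\dots,p\text{ and all large }k, \tag{0.1}$$
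together with the series
$$\sum_k2^{-k}\log(1/\omega_k). \tag{0.2}$$
We prove the following in every dimension.

a) If (0.2) diverges, every $\mu\in\mathcal P_C$ satisfying (0.1) is determined within $\mathcal P_C$ by $S_\mu$.

b) If (0.2) converges, there are two different, everywhere positive $C^\infty$ densities that satisfy (0.1) and have the same mass center in every translate of $C$.

Thus the tail bound $\exp(-2^k/k)$ guarantees uniqueness, and $\exp(-2^k/k^2)$ does not. In particular, no Gaussian tail bound is sufficient.

The series has the form of Bruno's small divisor condition [2], and for a similar reason: a small quantity is squared at each step. In Section 4 we use the device, familiar in impulsive control [1], of regarding a jump as the limit of a fast flow. No theorem from the cited works is needed.

## 1. THE SQUARE ROOT LEMMA

Let $p=1$ and $C=(0,1]$, and let $\mu,\nu\in\mathcal P_C$ satisfy $S_\mu=S_\nu=S$. We measure their failure to be proportional on a unit interval by
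$$D(x)=\inf\Big\{\sup_{[x,x+1]}|\Phi|:\ \Phi\text{ continuous},\ \Phi''=\mu-a\nu\text{ on }(x,x+1),\ a\in\mathbb R\Big\}.$$
Taking $a=0$ shows that $D(x)\le\mu(x,x+1]$.

**LEMMA 1.1.** *For every $x$ and $0<\delta\le1/4$,*
$$D(x+1-2\delta)\le17\,\delta^{-2}\sqrt{D(x)\,\mu(x,x+2]}.$$

**PROOF.** Put $w(x)=x+1-S(x)\in(0,1)$. Since $S$ is nondecreasing, $w(x+h)\le w(x)+h$ for $h>0$. Also, $w$ is locally bounded away from zero, because $\int_{(x,x+1)}(x+1-t)\,d\mu(t)$ is positive and lower semicontinuous in $x$.

Suppose that $\Phi''$ is a linear combination of $\mu$ and $\nu$. Put $H=\Phi'$ and $y(x)=\Phi(x+1)-\Phi(x)$. The equality of the mass centers gives
$$wy'=y-H\quad\text{a.e.} \tag{1.1}$$
With $E(x,t)=\exp(-\int_x^t1/w)$, every solution of an equation of the form (1.1) satisfies, for $x\le b$,
$$y(x)=y(b)E(x,b)+\int_x^b\frac{E(x,t)}{w(t)}H(t)\,dt. \tag{1.2}$$
The kernel has integral at most one, so
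$$|y(x)-y(b)E(x,b)|\le\sup_{[x,b]}|H|. \tag{1.3}$$

We prove the lemma at the point $0$. Put $\tau=1-2\delta$ and $M=\mu(0,2]$. Take $N\in(0,M]$ and $\Phi$ with $\Phi''=\mu-a\nu$ on the line and $|\Phi|\le N$ on $[0,1]$. It suffices to show that $D(\tau)\le17\delta^{-2}\sqrt{NM}$. Let $\sigma=\sqrt{N/M}\le1$.

*First case: $w(x_0)<\sigma$ for some $x_0\in[0,\tau]$.* Put $b=1-\delta$, $F(t)=\mu(x_0,t]$ and $G(t)=a'\nu(x_0,t]$, where $a'>0$ is chosen so that
$$\int_b^{b+1}G=\int_b^{b+1}F\le M.$$
By monotonicity, $G(x_0+1)\le M/\delta$. Hence
$$\int_{x_0}^{x_0+1}G=w(x_0)G(x_0+1)\le\sigma M/\delta,\qquad G(b)\le\sigma M/\delta^2 .$$
The same bounds hold for $F$.

Thus $\Psi(t)=\int_{x_0}^t(F-G)$ is bounded in absolute value by $\sigma M/\delta$ on $[x_0,x_0+1]$. Since $\Psi(b+1)=\Psi(b)$, (1.3) gives $|\Psi(x+1)-\Psi(x)|\le\sigma M/\delta^2$ on $[x_0,b]$. So $|\Psi|\le2\delta^{-2}\sqrt{NM}$ on $[x_0,b+1]$, which contains $[\tau,\tau+1]$.

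*Second case: $w\ge\sigma$ on $[0,\tau]$.* Write (1.2) with $b=\tau$ as
$$y(x)=c\,e(x)+z(x),\qquad c=y(\tau),\quad e(x)=E(x,\tau),\quad z(x)=\int_x^\tau g\,\Phi',$$
where $g(t)=E(x,t)/w(t)$.

From $w(t+h)\le w(t)+h$ we obtain, by Riemann sums, $\log w(t')-\log w(t)\le\int_t^{t'}1/w$ for $t<t'$. So $g$ is the product of the nondecreasing function $1/(wE)$ and the decreasing function $E^2$. Its negative variation is therefore at most $\int2g/w\le2/\sigma$. Integration by parts gives
$$|z(x)|\le N\big(g(x)+g(\tau)+\operatorname{Var}g\big)\le N\big(2g(\tau)+4/\sigma\big)\le6N/\sigma .$$
Since $|y(0)|\le2N$, it follows that
$$|c|\,e(0)\le8N/\sigma. \tag{1.4}$$

The term $ce$ may be large. We shall absorb it by changing $a$. For $0\le x\le\tau$ put
$$\Pi(t)=\int_{(\tau,\infty)}(t-s)_+\,d\nu(s),\qquad P(x)=\Pi(x+1),$$
$$R(x)=\nu(x,\tau],\qquad Q(x)=\int_{(x,\tau]}(x+1-s)\,d\nu(s).$$
Then $P(\tau)>0$ and
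$$w(P'+R)=P+Q,\qquad(x+2\delta)R\le Q\le R. \tag{1.5}$$

Let $x_1$ be the first point of $[0,\tau]$ at which $2R\le P$. For $x<x_1$ we have $2R(x)\ge P(x_1)$, and so
$$\frac1w\le\frac{P'}{P+\delta P(x_1)}+\frac1{x+2\delta}.$$
(The first term is omitted if $P(x_1)=0$.) Integrating, we find
$$e(x_1)\le\frac{1+\delta}{\delta}\cdot\frac1{2\delta}\,e(0)\le\delta^{-2}e(0).$$

On $[x_1,\tau]$, (1.5) reads $wP'=P-(wR-Q)$, with $|wR-Q|\le P(x_1)/2$. By (1.3), $|P-P(\tau)e|\le P(x_1)/2$ there. In particular, $P(x_1)\le2P(\tau)e(x_1)$. On $[0,x_1]$, both $P/P(\tau)$ and $e$ therefore lie between $0$ and $2e(x_1)$. Altogether,
$$\sup_{[0,\tau]}\Big|\frac P{P(\tau)}-e\Big|\le2\delta^{-2}e(0),\qquad\frac{P(0)}{P(\tau)}\le2\delta^{-2}e(0). \tag{1.6}$$

The function $\Psi=\Phi-c\,\Pi/P(\tau)$ is allowed in the definition of $D(\tau)$. On $[\tau,1]$ we have $0\le\Pi\le P(0)$, while for $0\le x\le\tau$
$$\Psi(x+1)=\Phi(x)+z(x)+c\big(e(x)-P(x)/P(\tau)\big).$$
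By (1.4) and (1.6), on all of $[\tau,\tau+1]$,
$$|\Psi|\le N+6N/\sigma+16\delta^{-2}N/\sigma\le17\delta^{-2}\sqrt{NM}.\qquad\blacksquare$$

## 2. THE DETERMINATION OF THE DISTRIBUTION

Only one tail of each coordinate of $\mu$ is needed, and nothing is assumed about the tails of $\nu$.

**THEOREM 2.1.** *Let $\mu,\nu\in\mathcal P_C$ on $\mathbb R^p$ satisfy $S_\mu=S_\nu$. Suppose that for each $j$ there is a choice of sign for which*
$$\sum_k2^{-k}\log\frac1{\mu(\pm X_j>kh_j)}=\infty. \tag{2.1}$$
*Then $\mu=\nu$.*

**PROOF.** We may take all $h_j=1$. First let $p=1$. Changing the endpoint convention affects the mass center for at most countably many $x$, and $S$ is right continuous. Hence we may reflect the line if necessary and assume (2.1) for the left tail.

Fix $x_0$, and put $\delta_k=2^{-k-2}$ and $x_{k+1}=x_k-1+2\delta_k$. Then $x_{k+1}\le x_0-k$. Applying Lemma 1.1 $n$ times and using $D(x_n)\le1$, we get
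$$\log D(x_0)\le\sum_{k<n}2^{-k}\Big(\log(17\delta_k^{-2})+\tfrac12\log\mu(-\infty,x_0-k+2]\Big).$$
By (2.1), the right side tends to $-\infty$. Thus $D\equiv0$.

The infimum defining $D$ is taken over a finite-dimensional affine space, so it is attained. Hence $\mu=a(x)\nu$ on each $(x,x+1)$. Some compact subinterval of $(x,x+1)$ has positive mass, so $a(x)$ is locally constant. It is therefore constant, and equal to one.

Now let $p>1$ and fix $x_2,\dots,x_p$. Restrict $\mu$ and $\nu$ to the tube $\mathbb R\times\prod_{j\ge2}(x_j,x_j+1]$, project on the first axis, and normalize. The two resulting distributions satisfy the hypotheses for $p=1$, so they coincide. Hence the ratio $\nu(x+C)/\mu(x+C)$ does not depend on $x_1$.

The same holds for the other coordinates, so the ratio is constant. Integration over $x$ shows that it equals one. Thus $(\mu-\nu)*1_{-C}=0$. The Fourier transform of $1_{-C}$ is nonzero on a dense set, and so $\mu=\nu$. $\blacksquare$

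## 3. THE SHARPNESS OF THE CONDITION

**THEOREM 3.1.** *Let $p=1$ and $C=(0,1]$. If (0.2) converges, there are two different, everywhere positive $C^\infty$ probability densities that satisfy (0.1) and have the same mass center in every interval of length one.*

We first construct a discrete example. It will be smoothed in Section 4.

Consider a finite measure $\lambda$ and a function $u$, called the *mark*. For the window $(x,x+1]$ put
$$A=\int_{(x,x+1]}(t-x)\,d\lambda(t),\qquad B=\int_{(x,x+1]}(x+1-t)\,d\lambda(t),$$
and let $\tilde A,\tilde B$ be the same integrals for $u\lambda$. The window is *balanced at level $r$* if $\tilde A=rA$ and $\tilde B=rB$. Equivalently, $u-r$ is orthogonal in $L^2(\lambda)$ to $1$ and $t$ on the window. If every window is balanced and $|u|\le7$, then $\lambda$ and $(8+u)\lambda$ have the same mass centers.

Let $\lambda$ be discrete, and slide a balanced window to the right. An atom whose mark equals the level may enter or leave without destroying the balance.

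There is also an *exchange*. An atom of mass $q$ and mark $u$ leaves at $x$, while one of mass $q^*$ and mark $v$ enters at $x+1$. Let $A,B>0$ refer to the open interval $(x,x+1)$. Direct substitution shows that the window stays balanced, with new level $r^*$, provided that
$$r^*=r+\frac{q(r-u)}B,\qquad q^*(v-r^*)=A(r^*-r). \tag{3.1}$$

We now fix the scales. Let $\Lambda$ be a large absolute constant, and put
$$m_k=2^{-k}\omega_{k+1},\qquad b_k=\log(\Lambda m_k/m_{k+1}),\qquad T=\sum_{k\ge0}2^{-k}b_k .$$
The convergence of (0.2) gives $T<\infty$. Define
$$d_2=e^{-3T},\qquad d_{k+3}=\Lambda\frac{m_k}{m_{k+1}}\,d_{k+2}^2\quad(k\ge0). \tag{3.2}$$
Then
$$-\log d_{k+2}=2^k\Big(3T-\sum_{j<k}2^{-j-1}b_j\Big)\ge2^{k+1}T\ge b_k+\log\Lambda .$$
Hence $d_2\le1/\Lambda$ and $d_{k+3}\le d_{k+2}/\Lambda$. Finally put $d_1=d_2+d_3-d_4$, $d_0=d_1+d_4-d_5$ and $\rho_k=1-2^{-k}$.

A *cluster of order $k$* consists of six atoms at the points $t_i=t_{k,i}=k-d_{k+i}$, $0\le i\le5$, with masses $q_i$ and marks $\rho_k+2^{-k}u_i$. Write
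$$R_i=\sum_{j>i}q_ju_j\Big/\sum_{j>i}q_j .$$
The cluster is *admissible* if:

- (a) $u_0=0$ and $\sum q_iu_i=\sum q_iu_it_i=0$;
- (b) $0<q_i<3m_k$ and $|u_i|<5$ for all $i$, and $q_i>m_k/2$ for $i\ge2$;
- (c) $0<R_1<0.4$, $\ -0.4<R_2<0.1$, $\ R_1-R_2>0.2$, $\ |R_3-1|<0.05$, $\ |R_4|<0.01$.

Suppose that the window contains exactly such a cluster. We measure marks and levels in the scale of the $u_i$. The initial level is then $r_0=0$, and $\rho_{k+1}$ corresponds to $1/2$. Put
$$\ell=\Lambda m_kd_{k+2}=m_{k+1}d_{k+3}/d_{k+2}\le m_{k+1}/\Lambda .$$

For $\xi\in[1/4,2]$, define the *passage* as follows.

1. Atom $0$ leaves without replacement.
2. For $i=1,\dots,5$, atom $i$ is exchanged for an atom of mass $q_{i-1}^*$ and mark $v_{i-1}$, giving the level $r_i$. We prescribe
$$v_0=\tfrac12,\qquad q_1^*=\xi\ell,\qquad q_2^*=q_3^*=q_4^*=m_{k+1},$$
and (3.1) determines the remaining quantities.
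3. An atom of mass $m_{k+1}$ and mark $v_5=r_5$ enters at $t_{k+1,5}$.

**LEMMA 3.1.** *If $\Lambda$ is large enough, the following hold for every $k$ and every admissible cluster of order $k$.*

*(i) The passage is well defined and depends continuously on the cluster and on $\xi$. Moreover $q_0^*>0$, $r_i\ne r_{i-1}$, $|r_i|<1.1$, and $r_1,r_2<0.41$.*

*(ii) $r_5>1/2$ for $\xi=1/4$, and $r_5<1/2$ for $\xi=2$.*

*(iii) Whenever $r_5=1/2$, the new atoms form an admissible cluster of order $k+1$.*

**PROOF.** We write $\simeq$ for equality up to $O(1/\Lambda)$. All implied constants are absolute. At the $i$-th exchange,
$$A_i=\sum_{j>i}q_j(t_j-t_i)+\sum_{1\le j<i}q_{j-1}^*(1-t_i+t_j),$$
$$B_i=\sum_{j>i}q_j(1-t_j+t_i)+\sum_{1\le j<i}q_{j-1}^*(t_i-t_j).$$
All the $t_i$ lie within $2/\Lambda$ of $k$. So $r_1=-q_1u_1/B_1$ is positive, and $r_1\simeq R_1$. By (a),
$$q_1|u_1|(t_5-t_1)=\Big|\sum_{j\ge2}q_ju_j(t_5-t_j)\Big|=O(m_kd_{k+2}).$$
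Since $A_1/B_1=O(t_5-t_1)$, we obtain
$$0<q_0^*=\frac{A_1r_1}{1/2-r_1}=O(\ell/\Lambda).$$

Consequently $B_i/\sum_{j>i}q_j\simeq1$ for $i\le4$. The $R_i$ satisfy the recursion of the $r_i$ with $\sum_{j>i}q_j$ in place of $B_i$, and $R_0=0$. Thus $r_i\simeq R_i$ for $i\le4$. Furthermore,
$$A_2=O(\ell/\Lambda),\qquad A_3=O(\ell),\qquad A_4/m_{k+1}\simeq1,\qquad A_5/m_{k+1}\simeq2 .$$
Hence (3.1) gives
$$v_1\simeq R_2,\qquad v_2\simeq R_3,\qquad v_3\simeq2R_4-R_3 .$$

After the fifth exchange we have $\tilde B=r_5B$. So $r_5$ is the mean of $v_0,\dots,v_3$ with the positive weights $q_{j-1}^*(t_5-t_j)$, $1\le j\le4$. Divided by $\ell d_{k+2}=m_{k+1}d_{k+3}$, the last three weights are $\simeq\xi$, $\simeq1$ and $\simeq0$. Thus $r_5$ is a convex combination, with positive coefficients, of $1/2$ and a number
$$V\simeq\frac{\xi R_2+R_3}{\xi+1}.$$
By (c), this fraction lies between $0.05$ and $1.05$. It exceeds $0.68$ for $\xi=1/4$, and is below $0.42$ for $\xi=2$. This proves (ii).

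It also shows that $r_5>R_4=u_5$. Since $B_5(r_5-u_5)=(B_5+q_5)(r_4-u_5)$, we get $r_5>r_4$. The other assertions of (i) follow from (c) and the formulas.

Now let $r_5=1/2$. Then $v_4\simeq3/2-2R_4$. In the scale of order $k+1$ the new marks are $u_i^*=2v_i-1$. So $u_0^*=u_5^*=0$ and
$$u_1^*\simeq2R_2-1,\quad u_2^*\simeq2R_3-1,\quad u_3^*\simeq4R_4-2R_3-1,\quad u_4^*\simeq2-4R_4 .$$
Condition (a) holds because the window is balanced, and (b) follows from the estimates above. Finally,
$$0<R_1^*=-\frac{q_1^*u_1^*}{4m_{k+1}}=O(1/\Lambda),\qquad R_2^*\simeq\frac{1-2R_3}3,\qquad R_3^*\simeq1-2R_4,\qquad R_4^*=0,$$
which gives (c). $\blacksquare$

As the *initial cluster*, of order $0$, take the masses $m_0(1,1,2,2,1,1)$ and the marks $(0,-2,\alpha,-\alpha,2,0)$, where $\alpha=(t_4-t_1)/(t_3-t_2)\simeq1$. It is admissible, with $R_1=1/3$, $R_2\simeq0$, $R_3=1$ and $R_4=0$. By the choice of $d_0$ and $d_1$, it is invariant under reflection in its middle point combined with $u\mapsto-u$.

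**REMARK.** Iterating Lemma 3.1 and then reflecting already gives a discrete example. For $N_k=m_kd_{k+2}$, the recursion (3.2) reads $N_k=\sqrt{N_{k+1}m_k/\Lambda}$. This is the square root law of Lemma 1.1, and it explains why the same series governs both theorems.

## 4. THE PASSAGE TO POSITIVE DENSITIES

Now $\lambda$ will be a locally finite sum of smooth nonnegative *pieces*, each with its own smooth mark. Where pieces overlap, $u$ is the weighted mean of their marks. In this section marks and levels are not rescaled.

**LEMMA 4.1.** *As the window moves, let pieces with densities $f_i$ and marks $u_i$ leave at $x$. Let pieces with densities $f_i^*$ and marks $v_i$, and a further piece with density $\phi$ and mark $r(x)$, enter at $x+1$. Suppose that $B>0$ and*
$$(v_i-r)f_i^*=\frac AB(r-u_i)f_i, \tag{4.1}$$
$$r'=\sum_i\frac{(r-u_i)f_i}B,\qquad A'=\sum_if_i^*+\phi-(A+B),\qquad B'=A+B-\sum_if_i. \tag{4.2}$$
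*If initially $A,B$ are the moments of the window and the window is balanced at level $r$, then this remains true.*

**PROOF.** The true moments satisfy the last two equations of (4.2), so they equal $A,B$. The moments of $u\lambda$ satisfy
$$\tilde A'=\sum v_if_i^*+r\phi-(\tilde A+\tilde B),\qquad\tilde B'=\tilde A+\tilde B-\sum u_if_i .$$
By (4.1) and (4.2), $(rA,rB)$ solves the same linear system with the same initial values. $\blacksquare$

**PROOF (of Theorem 3.1).** Let $\mathcal K_0$ consist of the initial cluster. Given a compact set $\mathcal K_k$ of admissible clusters, the set of all their successors in Lemma 3.1(iii) is compact. Let $\mathcal K_{k+1}$ be a compact neighbourhood of that set among the admissible clusters of order $k+1$. It exists because the inequalities in (b) and (c) are strict.

We shall choose numbers $0<\varepsilon_j<(d_j-d_{j+1})/2$. Put
$$\epsilon^{(k)}=\max\{\varepsilon_j:|j-k|\le14\}.$$
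The symbol $K_k$ denotes constants that may depend on $k$ and on the objects already fixed, but not on the $\varepsilon_j$. For each $k$, we shall require only that $\epsilon^{(k)}$ lie below a positive threshold of the same kind. Each $\varepsilon_j$ is then subject to finitely many requirements, so all of them can be met.

The pieces are a positive *background* $\beta$, and *bumps* $(k,i)$ supported in $[t_{k,i},\,t_{k,i}+\varepsilon_{k+i}]$.

*1) The first window.* Replace the atoms of the initial cluster by bumps with the same masses and marks, all of one symmetric shape. Let $(s_0,s_0+1]$ be centered at their center of symmetry. On this window take $\beta=\varepsilon_0$, with mark $0$. The window is balanced at level $0$.

For $k\ge1$ put $s_k=k-1-d_{k+6}$. Step $k$ will move $x$ from $s_k$ to $s_{k+1}$. At time $s_k$, the bumps in the window are exactly the six bumps $(k,i)$. To them we associate a cluster with the same masses and mean marks, altering the marks of atoms $2$ and $3$ so that the two sums in (a) vanish.

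The induction hypotheses at time $s_k$ are the following.

- (H1) The associated cluster lies in $\mathcal K_k$. The marks of the bumps differ from those of its atoms by at most $K_k\epsilon^{(k)}$. The background in the window has mass at most $K_k\epsilon^{(k)}$ and marks in $[-3,3]$.
- (H2) If $k\ge1$, the window is balanced at level $\rho_k+\varepsilon_k$. Bump $0$ has mark $\rho_k$, and bump $1$ has a constant mark below $\rho_k$. The background has mark at most $\rho_k$ on $[s_k,t_{k,2}]$.

*2) The rule for step $k$.* Fix $\xi\in[1/4,2]$ and take the passage of the associated cluster.

Bumps $1,\dots,5$ are replaced according to (4.1), using the constant entering marks of this passage. Bump $0$ is replaced according to (4.1) with entering mark $\rho_{k+1}$, and its replacement is added to the background. Bump $(k+1,5)$ enters as the piece $\phi$, with mass $m_{k+1}$ and mark $r(x)$.

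The background, with density $\beta$ and mark $u$, is replaced by
$$\beta^*=\frac A{\theta B}\,\beta,\qquad v=r+\theta(r-u). \tag{4.3}$$
This satisfies (4.1) for every $\theta>0$. We take
$$\theta=(1-\chi_k)\,\eta+\chi_k\,\frac{\rho_{k+1}-r}{r-u},\qquad\eta(x)=\frac{2^{-x}}{1000}.$$
For $k\ge1$, the smooth cutoff $0\le\chi_k\le1$ has support in $(s_k,t_{k,2})$ and equals one on $[s_{k+1}-1,y_k]$, where $y_k=(t_{k,1}+t_{k,2})/2$.

For $k=0$ we take $\chi_0=0$, with one modification: $\theta=A/B$ near $s_0$, passing smoothly to $\eta$ before the first bump. On this initial stretch $r=u=0$, so the new background joins the old one smoothly at $s_0+1$.

For $k\ge1$, (H2) shows that everything leaving before $t_{k,2}$ has mark at most $\rho_k$. So $r$ increases there, and $r-u\ge\varepsilon_k$. The denominator in $\theta$ therefore does not vanish where it is used.

*3) Comparison with the discrete passage.* Keep only one piece in (4.2), with constant marks $u$ and $v$, and drop the terms $A+B$. Then $B(r-u)$ and $A(v-r)$ are constant. This flow, run until mass $q$ has left, is exactly the exchange (3.1). Free entries and departures are represented by flows in the same way.

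With its jumps filled in by these flows, the discrete passage is a continuous curve in the variables $(r,A,B)$. On this curve $A,B>0$. By Lemma 3.1(i), during each of the five exchanges $r-u$ and $v-r$ have the same strict sign. These inequalities are uniform on the compact set $\mathcal K_k\times[1/4,2]$.

Near the curve we have $|r|\le2$, and $r\le\rho_k+0.42\cdot2^{-k}$ up to time $t_{k,3}$. Hence $\theta\ge1/K_k$, and
$$\beta^*\le K_k\beta. \tag{4.4}$$
The background that leaves during the step is either in the window at time $s_k$, or enters during $[s_k,s_{k+1}-1]$, before any bump moves. By (H1) and (4.4), it contributes to (4.2) a forcing term of $L^1$ norm at most $K_k\epsilon^{(k)}$.

On each bump, compare the solution with the corresponding flow, parametrized by the mass that has passed. The terms $A+B$ act there for a time at most $\epsilon^{(k)}$, and the marks differ by at most $K_k\epsilon^{(k)}$. Between the bumps only the background perturbs the motion.

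Gronwall's inequality now shows that, for small $\epsilon^{(k)}$, the solution exists throughout the step and stays within $K_k\epsilon^{(k)}$ of the curve. The entering bumps are smooth and nonnegative, and their masses are within $K_k\epsilon^{(k)}$ of the discrete masses. The entering background is smooth and strictly positive. No rule changes in a neighbourhood of $s_k$ for $k\ge1$, so successive steps join smoothly.

The solution is continuous in $\xi$. By Lemma 3.1(ii), for small $\epsilon^{(k)}$ we can choose $\xi$ so that
$$r(s_{k+1})=\rho_{k+1}+\varepsilon_{k+1}.$$
For this $\xi$, the discrete passage has $r_5$ close to $1/2$. By compactness, as $\epsilon^{(k)}\to0$ the masses and marks of the new bumps approach the set of successors of $\mathcal K_k$.

The new background mark is a convex combination of $\rho_{k+1}$ and $r+\eta(r-u)$, where $\eta|r-u|\le0.02\cdot2^{-k}$. So it lies in $[-3,3]$. It is at most $\rho_{k+1}$ up to time $t_{k,3}=t_{k+1,2}-1$. Together with Lemma 4.1, this proves (H2) for $k+1$.

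*4) The mass of the background.* We must show that the background does not retain the sizes $\varepsilon_j$ of the distant past.

For $j\ge2$, everything on $[s_j,y_{j-1}+1]$, including bump $(j,0)$, has mark exactly $\rho_j$. On this interval $(r-\rho_j)'=(r-\rho_j)f/B$, where $f$ is the total density. Hence $r-\rho_j\le K_j\varepsilon_j$ there. By (4.1), the total mass that enters during
$$I_j=[s_{j+1}-1,\ y_{j-1}+1]$$
is at most $K_j\varepsilon_j$.

The gap between $I_j$ and $I_{j+1}$ lies in $(j-d_j,\,j-d_{j+8})$. A residue class modulo one meets at most eight of these gaps. So, for $t>11$, one of the times $t-1,\dots,t-9$ belongs to some $I_j$. Applying (4.4) from the most recent such time, we get
$$\int_{s_k}^{s_{k+1}+1}\beta\le K_k\max\{\varepsilon_j:k-12\le j\le k\}. \tag{4.5}$$
This argument applies for $k\ge13$. For smaller $k$, (4.5) follows directly from (4.4) and the bound on the $I_j$. Indeed, bump $(0,0)$ produces nothing, and bump $(1,0)$ produces mass at most $K_1(\varepsilon_0+\varepsilon_1)$.

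From the entry of bump $(k+1,5)$ until $s_{k+1}$, only the background changes $r$. By (4.5), the mark of this bump varies by at most $K_{k+1}\epsilon^{(k+1)}$.

Now delete the background from the balanced window at $s_{k+1}$ and collapse the bumps to atoms. The two sums in (a) are then at most $K_{k+1}\epsilon^{(k+1)}$ in absolute value, and so is the required alteration of the two marks. By 3), the associated cluster lies in $\mathcal K_{k+1}$ when $\epsilon^{(k)}$ and $\epsilon^{(k+1)}$ are small. This proves (H1) for $k+1$ and completes the induction.

*5) Conclusion.* We also require the right side of (4.5) to be at most $m_k$. Extend the construction to the left by reflection, changing the sign of the marks.

We obtain a positive smooth integrable function $f$ and a smooth nonconstant mark with $|u|\le7$, for which every window is balanced. Moreover,
$$\int_{|t|>n}f=O\Big(\sum_{k\ge n-1}m_k\Big)=O(2^{-n}\omega_n).$$
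After normalization, $f$ and $(8+u)f$ are the required densities. $\blacksquare$

**COROLLARY 4.1.** *For every $p$ and $C$, and every nonincreasing sequence $\omega_k\in(0,1]$, the following are equivalent.*

*(i) The series (0.2) diverges.*

*(ii) Every $\mu\in\mathcal P_C$ satisfying (0.1) is determined within $\mathcal P_C$ by $S_\mu$.*

*(iii) Among everywhere positive $C^\infty$ densities satisfying (0.1), the mass centers of the translates of $C$ determine $\nabla f/f$.*

**PROOF.** Theorem 2.1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear.

If (i) fails, take the two densities $f,g$ of Theorem 3.1. The products $f\otimes f\otimes\dots\otimes f$ and $g\otimes f\otimes\dots\otimes f$, rescaled by the $h_j$, satisfy (0.1) and have the same mass centers. They are different positive probability densities, so their logarithmic gradients differ. $\blacksquare$

**NOTE.** When the cell is kept fixed, Winzer's statistic $T_n$ converges almost surely to a rescaled difference between the mass center and the middle point. If (0.2) converges, two densities obeying (0.1), with different $\nabla f/f$, therefore give it the same limit at every position of the cell.

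The criterion concerns the whole class defined by (0.1). It does not say that each individual distribution with heavier tails is undetermined. The densities constructed here have tall, narrow peaks, and no uniform bound on them or on their derivatives is asserted.

## 5. REFERENCES

1) BRESSAN, A., and RAMPAZZO, F.: On differential systems with vector-valued impulsive controls. Boll. Un. Mat. Ital. B (7) 2 (1988), p. 641–656.

2) BRUNO, A.D.: Analytic form of differential equations. Trans. Moscow Math. Soc. 25 (1971), p. 131–288.

3) CSÁKI, E., and VINCZE, I.: A lemma on real functions and its application in the nonparametric theory. Proceedings of the Symposium to honour Jerzy Neyman, Warsaw (1975), p. 83–92.

4) DENG, M., LI, H., LI, T., DU, Y., and HE, K.: Generative modeling via drifting. arXiv:2602.04770 (2026).

5) DYTSO, A., and POOR, H.V.: Estimation in Poisson noise: properties of the conditional mean estimator. arXiv:1911.03744 (2019).

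6) FUKUNAGA, K., and HOSTETLER, L.: The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans. Inform. Theory 21 (1975), p. 32–40.

7) GLÄNZEL, W.: Some consequences of a characterization theorem based on truncated moments. Statistics 21 (1990), p. 613–618.

8) LEE, H.G., and CHUN, H.: Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196 (2026).

9) RUIZ, J.M., and NAVARRO, J.: Characterizations based on conditional expectations of the doubled truncated distribution. Ann. Inst. Statist. Math. 48 (1996), p. 563–572.

10) VINCZE, I.: Determination of distributions by means of their conditional expectations (Hungarian). MTA III Oszt. Közl. 4 (1954), p. 513–523.

11) WINZER, N.: Non parametric estimation of the gradient of the density function in the multivariate case. Notas de Matemática 40, Universidad de Los Andes, Mérida (1980).
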